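# Which Targets Have a Fast-Coupling Diffusion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorham, Duncan, Vollmer and Mackey reduced multivariate Stein factor bounds to finding a diffusion that preserves the target and couples quickly. We study when such a diffusion exists. Suppose that $p\propto\varphi^{-N}$, with $\varphi$ convex and suitably scaled and $N>d+1$. We show that the diffusion with speed $\varphi^2-|x|^2$ contracts Euclidean Wasserstein distances exponentially, with prefactor one. This covers every positive $C^1$ log-concave density, and many heavy-tailed ones, with no strong convexity. For isotropic log-concave targets the mean speed is $O(d^3)$, which is optimal among reversible diffusions with scalar noise. Without any convexity, every positive $C^1$ density that is $O(|x|^{-d-1-\epsilon})$ has an explicit diffusion with an integrable Wasserstein decay rate. Exact contraction is not universal: a unimodal mixture of two planar Gaussians has no contractive diffusion. As an application, the near-linear Wasserstein bound for diffusion Stein discrepancies holds for every positive Schwartz density.

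## 1. Introduction

Let $P$ be a distribution on $\mathbb R^d$, $d\ge2$, with a finite mean and a positive $C^1$ density $p$ known up to normalization. Write $\mathcal P_1$ for the class of these targets. To judge how well a sample approximates $P$, Gorham, Duncan, Vollmer and Mackey [14] attach a computable Stein discrepancy to each diffusion that preserves $P$. Their guarantees rest on one main hypothesis about its semigroup:
$$W_1(\delta_xP_t,\delta_yP_t)\le r(t)\,|x-y|\quad\text{for all }x,y\in\mathbb R^d,\ t>0,\tag{1}$$
with $r$ integrable. The user chooses the diffusion. The reach of the method is therefore decided by a question about $P$ alone: *which targets have a diffusion satisfying (1)?*

The known answers impose a strong restoring force. The Langevin diffusion has $r(t)=e^{-kt}$ exactly when $P$ is strongly log-concave [24]. A prefactor accommodates drifts that are strongly dissipative at large distances [7, 14, 27]. For heavier tails, diffusions have been built for particular models [8, 14], and for densities $V^{-\beta}$ with $V$ strongly convex and $\beta$ large relative to a condition number [16]. To our knowledge, the question was open even for general log-concave targets.

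Our primary contribution is to show that strong convexity is unnecessary. Let $p\propto\varphi^{-N}$ with $\varphi$ convex and $N>d+1$. These targets are convex measures in the sense of Borell [3], and they include all log-concave members of $\mathcal P_1$. Theorem 3 gives one formula for a diffusion that contracts $W_s$ for every $1\le s<N-d$. Propositions 4 and 8 determine the order of the scalar noise this requires.

Our second contribution removes all assumptions on shape. Under a polynomial upper bound on $p$, Theorem 5 gives an explicit diffusion with $r(t)=Ct^{-2/3}e^{-ct}$. The constants depend on $P$ only through that upper bound, so they ignore the number of modes and the depth of the valleys between them.

Our third contribution shows that these two regimes are distinct. Theorem 7 gives a unimodal Gaussian mixture with no contractive diffusion, reversible or not. Proposition 9 shows that the Lipschitz coefficients required in [14] cannot be kept in general.

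Section 2 contains the constructions and Section 3 the obstructions. Section 4 derives Stein factors and discrepancy bounds, and Section 5 discusses related work and open questions. The appendices contain the proofs.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\omega(x)=\sqrt{1+|x|^2}$. The Euclidean $L^s$ Wasserstein distance is $W_s$. Throughout, $Z\sim P$ and $G$ is a standard normal vector.

## 2. Constructing diffusions with Wasserstein decay

### 2.1 Scalar diffusions

By a *diffusion* we mean a nonexplosive Markov family $(Z_{t,x})$ solving
$$dZ_{t,x}=b(Z_{t,x})\,dt+\sigma(Z_{t,x})\,dB_t,\qquad Z_{0,x}=x,$$
with continuous coefficients. Its semigroup is $P_t$, and its generator is $\mathcal Au=\langle b,\nabla u\rangle+\frac12\langle\sigma\sigma^\top,\nabla^2u\rangle$.

**Definition 1 (Wasserstein decay).** A diffusion has *decay rate* $r$ if (1) holds. It is *contractive with rate* $k>0$ if $e^{-kt}$ is a decay rate.

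For a positive function $a\in C^1$, the *scalar diffusion with speed* $a$ has coefficients
$$b=\nabla a+a\nabla\log p,\qquad\sigma=\sqrt{2a}\,I.\tag{2}$$
Its generator is $\mathcal Au=\mathcal T\nabla u$, where
$$\mathcal Tg=p^{-1}\operatorname{div}(pag)=a\operatorname{div}g+\langle b,g\rangle.$$
This is the Riemannian Langevin diffusion of [14] with covariance coefficient $2aI$. Up to a factor of two, $\mathcal T$ is its Stein operator. The following fact is standard.

**Lemma 2 (Well-posedness).** Suppose that pathwise uniqueness holds for (2) and that $\mathcal A|x|\le0$ outside a ball. Then (2) has a unique nonexplosive strong solution. Its semigroup is the symmetric semigroup on $L^2(P)$ associated with the closure of $\mathcal E(f)=\int a|\nabla f|^2dP$, $f\in C_c^\infty$. In particular, $P$ is invariant.

### 2.2 Convex targets

Suppose that $p\propto\varphi^{-N}$ with $\varphi$ positive and convex. The sublevel sets of $\varphi$ are convex and have finite volume. They are therefore bounded, and $\varphi$ grows at least linearly. After multiplying $\varphi$ by a constant, we may assume that
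$$\varphi(x)^2\ge(N+1)|x|^2\quad\text{for all }x.\tag{3}$$

**Theorem 3 (Wasserstein decay: convex targets).** Let $P\in\mathcal P_1$ have density $p\propto\varphi^{-N}$, where $N>d+1$ and $\varphi>0$ satisfies (3). Set
$$a(x)=\varphi(x)^2-|x|^2.$$
If $\varphi$ is convex, then the scalar diffusion with speed $a$ satisfies the hypotheses of Lemma 2. For every $1\le s<N-d$, two copies driven by the same Brownian motion obey
$$\big(\mathbb E|Z_{t,x}-Z_{t,y}|^s\big)^{1/s}\le e^{-k_st}|x-y|,\qquad k_s=\Big(2+\frac1{N(N-d-s)}\Big)^{-1}.\tag{4}$$
Conversely, if $\varphi\in C^2$ and these conclusions hold for all large multiples of $\varphi$, then $\varphi$ is convex.

*Remarks.* When $N>d+2$, the proof verifies the uniform dissipativity condition of [14, Thm. 10]. The range of $s$ is sharp. Indeed, Student's $t$ with $N-d$ degrees of freedom has no moment of order $s\ge N-d$. A $W_s$ contraction whose transition laws have $s$ moments has an invariant law with $s$ moments.

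Multiplying $a$ by a constant only rescales time, so a rate should be read together with the size of $a$. The next result bounds that size and gives an explicit scaling of $\varphi$.

**Proposition 4 (Mean speed: upper bound).** Let $p\propto\varphi^{-N}$ with $\varphi\in C^1$ positive and convex and $N>d+2$. Suppose that $P$ has mean zero and covariance at most $\lambda^2I$. Then the scaling $\min\varphi=\sqrt8\,N^{3/2}\lambda$ satisfies (3), and
$$\mathbb E\,a(Z)\le8N^3\lambda^2\,\frac{(N-1)(N-2)}{(N-d-1)(N-d-2)}.$$

**Example 1 (Log-concave targets).** If $p$ is log-concave, then $p^{-1/N}$ is convex for every $N>0$. Center $P$ and take $N=2d+2$. This gives $k_s\ge6/13$ for all $s\le d+1$, with $\mathbb E\,a(Z)\le256(d+1)^3\lambda^2$. No curvature or smoothness constant appears.

One instance is a proper logistic regression posterior under a flat prior. Its score is bounded, so any preconditioned Langevin diffusion has $|\mathbb EZ_{t,x}-x|\le t\sup|b|$. Taking $|x-y|\to\infty$ in (1) shows that those diffusions have $r(t)\ge1$ for all $t$.

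**Example 2 (Heavy tails).** Theorem 3 covers every multivariate Student's $t$ distribution with a finite mean, and its coefficients are then globally Lipschitz. More generally, let $\ell\ge0$ be a coercive convex $C^1$ loss. Averaging $e^{-\tau\ell(x)}$ over a Gamma distributed $\tau$ with shape $N>d+1$ gives a density proportional to $(c+\ell)^{-N}$, to which the theorem applies.

### 2.3 Targets of arbitrary shape

For a general target we change the clock of a fixed Student diffusion.

**Theorem 5 (Wasserstein decay: arbitrary shape).** Let $P\in\mathcal P_1$ satisfy $p\le K\omega^{-\nu}$ for some $K\ge1$ and $\nu>d+1$. Fix $N\in(d+1,\nu)$ and set
$$a=\omega^{2-N}/p.$$
The scalar diffusion with speed $a$ satisfies the hypotheses of Lemma 2 and has decay rate
$$r(t)=C\,t^{-2/3}e^{-ct}.$$
Here $C$ and $1/c$ are bounded by a polynomial in $K$ that depends only on $(d,N,\nu)$.

*Remark.* Using an unnormalized $p$ only rescales time. The rate is integrable but unbounded near $t=0$, whereas [14] takes $r(0)$ to be finite. Neither of our diffusions need have Lipschitz coefficients. For these reasons we prove the results of Section 4 directly.

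## 3. Necessary conditions for Wasserstein decay

In one dimension, a Stein kernel provides a diffusion with linear drift, and order preservation makes it contractive. In higher dimensions the transverse noise matters. We capture its effect through conditions that are linear in the generator.

**Lemma 6 (Monotonicity along rays).** Consider a diffusion that is contractive with rate $k$. Let $u$ be $C^2$ with $|\nabla u|\le1$ near the segment $[y,x]$, and suppose that $u(x)-u(y)=|x-y|$. Then
$$\mathcal Au(x)-\mathcal Au(y)\le-k|x-y|.$$

Applied to rays tangent to a circle, this yields a condition on the target alone.

**Theorem 7 (An obstruction to contraction).** Let $P=P'\otimes\mathcal N(0,I_{d-2})\in\mathcal P_1$, where $P'$ is rotation invariant on $\mathbb R^2$. Let $m$ be the distribution function of the radius under $P'$. Suppose that $P$ is invariant for a contractive diffusion. If $d\ge3$, suppose also that $b$ and $\sigma\sigma^\top$ are $P$-integrable. Then, for every $\rho>0$,
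$$\frac1{\rho\,m'(\rho)}\le\frac1{m(\rho)-m(\rho/\sqrt2)}+\frac1{1-m(\rho)}.\tag{5}$$
This inequality fails for $P'=\frac12\mathcal N(0,I_2)+\frac12\mathcal N(0,10^4I_2)$.

Thus unimodality cannot replace convexity in Theorem 3, even with matrix-valued noise and non-reversible drift. Lemma 6 also shows that the order $d^3$ in Example 1 is sharp for scalar diffusions.

**Proposition 8 (Mean speed: lower bound).** There is a centered log-concave $P\in\mathcal P_1$, with covariance at most $2I$, that has the following property. Every scalar diffusion with speed $a\in C^2$ that is contractive with rate $k$ satisfies $\mathbb E\,a(Z)\ge kd^3/(32\pi^2)$.

Finally, no version of Theorem 5 holds with Lipschitz coefficients.

**Proposition 9 (Lipschitz coefficients do not suffice).** There is a positive Schwartz density such that every decay rate of every invariant diffusion with Lipschitz $b$ and $\sigma$ satisfies $r(t)\ge1$ for all $t$.

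## 4. Stein's method

### 4.1 Stein factors

Write $s_r=\int_0^\infty r(t)\,dt$. The next result extends the first bound of [14, Thm. 5] to our diffusions, using the same integral representation.

**Theorem 10 (Stein factors).** Consider the diffusion of Theorem 3 or Theorem 5. For every 1-Lipschitz $h$, the function
$$u_h=\int_0^\infty\big(\mathbb Eh(Z)-P_th\big)\,dt$$
is $s_r$-Lipschitz and solves $\mathcal T\nabla u_h=h-\mathbb Eh(Z)$ weakly. If $Q\in\mathcal P_1$ has density $q$ and $\mathbb E_Qa<\infty$, then
$$W_1(Q,P)\le s_r\,\mathbb E_Q\big[a\,|\nabla\log q-\nabla\log p|\big].$$

In Theorem 3 one can take $s_r=1/k_1$. This is less than $3$ whenever $N\ge d+2$.

### 4.2 Bounding the diffusion Stein discrepancy

Let $\mathcal G$ be the set of vector fields $g$ with $|g|\le1$, $\|\nabla g\|\le1$, and $\nabla g$ 1-Lipschitz. For a finitely supported probability measure $Q_n$, put
$$\mathcal S(Q_n)=\sup_{g\in\mathcal G}|\mathbb E_{Q_n}\mathcal Tg|.$$
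The spanner linear programs of [14, Sec. 4] compute this quantity up to a factor that depends only on $d$.

**Theorem 11 (Stein discrepancy lower bounds).**

(i) For the diffusion of Theorem 3, $\mathcal S(Q_n)\to0$ implies $W_1(Q_n,P)\to0$.

(ii) For the diffusion of Theorem 5, suppose that $p\in C^2$ and $\|\nabla^jp\|\le K\omega^{-\nu-j}$ for $j=0,1,2$. Then
$$W_1(Q_n,P)\le C\,\mathcal S(Q_n)\max\big(1,\log(1/\mathcal S(Q_n))\big),$$
where $C$ is bounded by a polynomial in $K$ that depends only on $(d,N,\nu)$.

Part (ii) is the near-linear bound of [14, Thm. 7] with the coupling hypothesis removed. Both discrepancies also detect convergence.

**Proposition 12 (Detecting convergence).** For either diffusion, let $N>d+2$. Then $a+|b|$ is $P$-integrable. If $Q_n\to P$ weakly and $\mathbb E_{Q_n}[a+|b|]\to\mathbb E_P[a+|b|]$, then $\mathcal S(Q_n)\to0$. In particular, this holds almost surely for i.i.d. samples from $P$.

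**Example 3 (Gaussian mixtures).** Theorem 11(ii) covers every positive Schwartz density. It thus covers finite Gaussian mixtures with unequal covariances, while [14, Ex. 3] assumes a common covariance. Fix the dimension and the covariances, and let the means lie in the ball of radius $\Delta$. Then $K=O((1+\Delta)^{\nu+2})$, so the constant is polynomial in the mode separation. There is a price: the weights $1/p$ can have infinite variance, and a good sample may need to be large before its discrepancy is small.

## 5. Connections and conclusions

We constructed contractive diffusions for convex targets and diffusions with integrable decay for targets of arbitrary shape. We also showed that contraction can fail outside the convex class.

**Alternative notions of convergence.** Speeds that are negative powers of $p$ were introduced by Roberts and Stramer [25]. Their convergence to equilibrium, and that of general time changes, is studied in [1, 11, 21]. The speed $1/p$ on a torus appears in [20]. We borrow this device. The correction $-|x|^2$ and the two-point estimates are, as far as we know, new.

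There are also spectral counterparts of our question. Bobkov and Ledoux [2] proved weighted Poincaré inequalities for convex measures. Moment maps give diffusions with an optimal spectral gap [4, 9] and, for log-concave targets, with positive curvature in a Hessian metric [19]. Those diffusions require solving a Monge–Ampère equation, and the results do not give the Euclidean estimate (1).

Criteria for the contraction of a given diffusion appear in [7, 22, 26, 27]. Lemma 6 is a dual form of the coarse Ricci curvature condition studied in [26]. Its analogue for graphs is in [23].

**Alternative quality measures.** The operator in Theorem 11(ii) is an importance-weighted Stein operator of the kind introduced by Han and Liu [15]. Fisher and Oates [10] proved weak convergence control for kernel discrepancies built from such operators. Kanagawa et al. [18] obtained Wasserstein control for kernel discrepancies under a dissipativity assumption.

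**Open questions.** Our answer is incomplete in three respects. We do not know whether every target in Theorem 5 has a diffusion with a *bounded* integrable decay rate. We do not know whether a finite mean can replace the polynomial envelope. Finally, Proposition 8 leaves open whether matrix-valued noise can improve on $d^3$.

## Appendix A. Proof of Lemma 2

The coefficients are continuous, so weak solutions exist up to an explosion time. Pathwise uniqueness makes them strong and unique in law [17, Ch. IV]. The Lyapunov condition excludes explosion.

The closure of $\mathcal E$ is a regular, strongly local Dirichlet form whose generator extends $\mathcal A|_{C_c^\infty}$. Its associated process [12, Thm. 7.2.2] therefore solves the same martingale problem, up to its lifetime, from almost every starting point. By uniqueness its semigroup is $P_t$. Symmetry and $P_t1=1$ give invariance. ∎

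## Appendix B. Proof of Theorem 3

Put $\psi=\sqrt a$, so that $\psi^2\ge N|x|^2$. The drift (2) is
$$b=-2x-\Lambda\nabla\varphi,\qquad\Lambda=(N-2)\varphi-N|x|^2/\varphi.$$
Since $N>3$, condition (3) gives $\Lambda>0$.

**An identity along lines.** Fix a line with unit direction $\theta$, and let a prime denote differentiation along it. Set
$$z=\varphi'/\varphi,\qquad v=\theta-zx.$$
Then $|v|^2-1=z^2|x|^2-2z\langle x,\theta\rangle$. Direct differentiation gives
$$\Lambda'\varphi'=(N-2)\varphi'^2+N(|v|^2-1),\qquad\psi'=z\psi-\frac{\langle x,v\rangle}{\psi}.\tag{6}$$
Squaring the second formula gives
$$\psi'^2=\varphi'^2+|v|^2-1+\frac{\langle x,v\rangle^2}{a}.$$
Since $\langle b,\theta\rangle'=-2-\Lambda'\varphi'-\Lambda\varphi''$, we obtain
$$\langle b,\theta\rangle'+(N-2)\psi'^2=-\Lambda\varphi''-2|v|^2+(N-2)\frac{\langle x,v\rangle^2}{a}.\tag{7}$$
Here $\varphi''$ is a nonnegative measure and $\Lambda\in C^1$, so (7) holds in the sense of distributions. Because $a\ge N|x|^2$, its right side is at most $-|v|^2$.

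**Dissipativity.** Let $\delta=N-d-s>0$. By (7),
$$\langle b,\theta\rangle'+(d+s-2)\psi'^2\le-|v|^2-\delta\psi'^2.$$
The two terms on the right cannot both be small. Indeed, (6) gives $|z||x|\le|\psi'|/\sqrt N+|v|/N$, so
$$1=|\theta|\le(1+1/N)|v|+|\psi'|/\sqrt N.$$
Since $(1+1/N)^2<2$, Cauchy–Schwarz yields $|v|^2+\delta\psi'^2\ge k_s$.

Now integrate along $[y,x]$ and use $(\psi(x)-\psi(y))^2\le|x-y|\int\psi'^2$. This gives
$$\langle b(x)-b(y),x-y\rangle+(d+s-2)(\psi(x)-\psi(y))^2\le-k_s|x-y|^2.\tag{8}$$

**Well-posedness.** By (8), $-b$ is monotone. Since $\psi$ is locally Lipschitz, pathwise uniqueness follows from Itô's formula and Grönwall's inequality.

Take $y=0$ and some $s\in(1,N-d)$ in (8). As $d+s-2>d-1$, we have $(d+s-2)(\psi(x)-\psi(0))^2\ge(d-1)a(x)-C$ for a constant $C$. Hence, outside a ball,
$$\mathcal A|x|=\frac{\langle b,x\rangle+(d-1)a}{|x|}\le-\frac{k_s}2|x|.\tag{9}$$
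So Lemma 2 applies.

**Contraction.** Let $Y_t=Z_{t,x}-Z_{t,y}$. While $Y_t\ne0$, the drift of $|Y_t|^s$ is $s|Y_t|^{s-2}$ times the left side of (8), evaluated at the two copies. Thus $e^{sk_st}|Y_t|^s$ is a supermartingale when stopped on leaving $\{1/n<|Y_t|,\ |Z_{t,x}|+|Z_{t,y}|<n\}$. The copies coincide after they meet. Fatou's lemma, as $n\to\infty$, proves (4).

**Converse.** Truncate $|Y_t|^s$ at a level above $|x-y|^s$ and differentiate its expectation at $t=0$. By (4), the left side of (8) is nonpositive. Let $y\to x$ and $s\uparrow N-d$. Then (7) gives $\Lambda\varphi''\ge-2|v|^2$.

Replacing $\varphi$ by $M\varphi$ leaves $v$ unchanged, so
$$\big(M^2(N-2)\varphi-N|x|^2/\varphi\big)\varphi''\ge-2|v|^2.$$
Letting $M\to\infty$ gives $\varphi''\ge0$. ∎

## Appendix C. Proof of Proposition 4

Let $j\in\{1,2\}$, and let $f\ge0$ be Lipschitz. Multiply the inequality
$$\varphi(x)\ge\varphi(y)+\langle\nabla\varphi(y),x-y\rangle$$
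by $f(y)\varphi(y)^{j-1-N}$. Integrate by parts in $y$, using $\varphi^{j-1-N}\nabla\varphi=-\nabla\varphi^{j-N}/(N-j)$. The result is
$$(N-j)\,\varphi(x)\,\mathbb E[f\varphi^{j-1}]\ge\mathbb E\big[\varphi^j\big((N-d-j)f+\langle\nabla f,x-Z\rangle\big)\big],\tag{10}$$
where functions inside expectations are evaluated at $Z$. In each use below, the boundary term at radius $R$ is $O(R^{d+2-N})$ and vanishes.

Write $\varphi_*=\min\varphi$. Take $f=1$, let $x$ be a minimizer, and use both values of $j$. This gives
$$\mathbb E\varphi^2\le\frac{(N-1)(N-2)}{(N-d-1)(N-d-2)}\,\varphi_*^2,$$
which proves the bound on $\mathbb Ea$.

Next fix $x\ne0$. Take $j=1$ and $f(y)=(\langle x,y\rangle/|x|+\lambda)_+$. Then $\langle\nabla f,x-y\rangle=(|x|+\lambda)\mathbf 1_{f>0}-f$. Since $N-d-2>0$, (10) gives
$$(N-1)\,\varphi(x)\,\mathbb Ef\ge\varphi_*|x|\,P(f>0).$$
We have $\mathbb Ef\le\sqrt2\lambda$, and $P(f>0)\ge1/2$ by Cantelli's inequality. Hence $\varphi(x)\ge N^{3/2}|x|/(N-1)\ge\sqrt{N+1}\,|x|$. ∎

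## Appendix D. Proof of Theorem 5

Throughout, $C$ and $1/c$ are bounded by polynomials in $K$ that depend only on $(d,N,\nu)$. Put $\epsilon=\nu-N$ and
$$\mathcal L=\omega^N\operatorname{div}(\omega^{2-N}\nabla\,\cdot\,)=\omega^2\Delta-(N-2)\langle x,\nabla\rangle,\qquad\zeta=\omega^Np\le K\omega^{-\epsilon}.$$
Then $\mathcal A=\zeta^{-1}\mathcal L$. The coefficients are locally Lipschitz, and $\mathcal L|x|<0$ outside a ball. So Lemma 2 applies, with $\mathcal E(f)=\int|\nabla f|^2\omega^{2-N}dx$.

We will treat $\mathcal LP_th=\zeta\,\partial_tP_th$ as an elliptic equation for the fixed operator $\mathcal L$. Analyticity of the semigroup controls the right side without any lower bound on $p$. Set
$$\eta=\tfrac12\min(1,\epsilon,N-d-1),\qquad\gamma=1+\eta,\qquad m=\nu/\eta.$$
Then $m>2d$, $m>N$, and $m\eta>2\gamma$.

**The reference diffusion.** For $\alpha>0$,
$$\mathcal L\omega^\alpha=-\alpha(N-d-\alpha)\omega^\alpha+\alpha(N-\alpha)\omega^{\alpha-2}.\tag{11}$$
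The operator $\mathcal L$ is smooth, elliptic, and reversible for $\pi\propto\omega^{-N}$. With $\alpha=1/2$, (11) and the Lyapunov criterion for exponential ergodicity [6, Thm. 5.2] give
$$|e^{t\mathcal L}f-\pi f|\le Ce^{-ct}\omega^{1/2}\sup|f|.\tag{12}$$
Since $\omega^{1/2}\in L^2(\pi)$, the spectral theorem shows that $\mathcal L$ has a spectral gap. Therefore
$$\operatorname{Var}_Pf\le K\int(f-\pi f)^2\omega^{-N}dx\le C\mathcal E(f).$$
Thus $P_t$ has spectral gap at least $c$.

**A Lyapunov function.** Let $f_0=\gamma(N-\gamma)\omega^{\gamma-2}$ and $A=\int f_0\omega^{-N}dx$. The function $A\zeta-f_0$ is $C^1$, bounded by $C$, and has mean zero under $\pi$. By (12) and elliptic regularity,
$$\chi=-\int_0^\infty e^{t\mathcal L}(A\zeta-f_0)\,dt$$
is a $C^2$ solution of $\mathcal L\chi=A\zeta-f_0$ with $|\chi|\le C\omega^{1/2}$.

Choose a constant $C_0\le C$ so that $w=\omega^\gamma+\chi+C_0$ satisfies $\max(1,\omega^\gamma/2)\le w\le C\omega^\gamma$. By (11),
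$$\mathcal Aw=A-\gamma(N-d-\gamma)\,\omega^\gamma/\zeta\le A-cw^{1+\epsilon/\gamma}.$$
Dynkin's formula, Fatou's lemma and Jensen's inequality show that $y(t)=P_tw(x)$ satisfies $y'\le A-cy^{1+\epsilon/\gamma}$ in integrated form. Comparison with the differential equation gives
$$P_tw\le e^{At}w,\qquad\sup_xP_1w(x)\le C.\tag{13}$$

Fix a 1-Lipschitz $h$ with $h(0)=0$, and let $u_t=P_th$. By (13) and Jensen's inequality, $|u_t|\le C\omega$ for $t\le2$, and $|u_t|\le C$ for $t\ge1$. Each $u_t$ is continuous, because $Z_{t,x}$ is continuous in probability in $x$ and (13) supplies uniform integrability.

**The time derivative.** We use E. M. Stein's analyticity theorem [5, Thm. 1.4.2]. It says that every symmetric sub-Markov semigroup $T_t$ satisfies $\|\partial_tT_tf\|_m\le C_m\|f\|_m/t$, with $C_m$ depending only on $m\in(1,\infty)$.

By (13), $T_tf=e^{-At}w^{-1}P_t(wf)$ is such a semigroup for the measure $w^2P$. Moreover,
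$$\int|h/w|^mw^2\,dP\le C\int\omega^{2\gamma-m\eta}\,dP\le C.$$
Write $\dot u_t=\partial_tu_t$. It follows that
$$\int|\dot u_t|^mw^{2-m}p\,dx\le Ct^{-m},\qquad0<t\le2.$$

For $\phi\in C_c^\infty$, symmetry gives $\int\dot u_t\phi\,dP=\int u_t\,\mathcal A\phi\,dP$. Hence $\mathcal Lu_t=F_t:=\zeta\dot u_t$ in distributions, and $u_t\in W^{2,m}_{\rm loc}$. Define
$$\|F\|_*^m=\int|F|^m\omega^{-m-d}dx.$$
The ratio of the two weights satisfies
$$\frac{\zeta^m\omega^{-m-d}}{w^{2-m}p}\le C\omega^{N-\epsilon(m-1)+m\eta}\le C\omega^{\nu-m\eta}=C.$$
Therefore
$$\|F_t\|_*\le C/t,\qquad0<t\le2.\tag{14}$$

**Local estimates.** Suppose that $\mathcal Lu=F$. Fix $x$, let $R=\omega(x)$, and let $D$ be the ball of radius $R/2$ about $x$. On $D$ we have $R/2\le\omega\le3R/2$. With $y=x+Rz$, the function $U(z)=u(y)/R$ solves
$$\Delta U=\langle V,\nabla U\rangle+\frac{RF(y)}{\omega(y)^2},\qquad V(z)=\frac{(N-2)Ry}{\omega(y)^2},\qquad|z|<\tfrac12.\tag{15}$$
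The field $V$ is bounded in $C^2$ uniformly in $x$. The last term of the equation has $L^m$ norm at most $C\|F\|_*$.

Apply the interior $W^{2,m}$ estimate [13, Thm. 9.11] and Morrey's inequality on a ball of radius $\ell\le1/2$. Since $1-d/m\ge1/2$, this gives
$$|\nabla u(x)|\le C\Big(\frac{\sup_D|u|}{\ell R}+\ell^{1/2}\|F\|_*\Big).\tag{16}$$
We may instead first subtract the mean of $u$ on $D$, and use local boundedness [13, Thm. 8.17] and the Poincaré inequality. This gives
$$|\nabla u(x)|\le C\big(R^{-d/2}\|\nabla u\|_{L^2(D)}+\|F\|_*\big).\tag{17}$$

**Short times.** For $t\le2$, take $\ell=t^{2/3}/4$ in (16). By (14), $|\nabla u_t|\le Ct^{-2/3}$.

**Long times.** The function $u_1-\mathbb Eh(Z)$ is bounded by $C$ and has mean zero. The spectral gap and interpolation with $L^\infty$ give $\|u_t-\mathbb Eh(Z)\|_{L^m(P)}\le Ce^{-ct}$ for $t\ge1$. Analyticity of $P_t$ and the spectral theorem then give
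$$\|\dot u_t\|_{L^m(P)}+\mathcal E(u_t)^{1/2}\le Ce^{-ct},\qquad t\ge2.$$
Since $\zeta^m\omega^{-m-d}\le Cp$, we also have $\|F_t\|_*\le Ce^{-ct}$. Estimates (16) and (17) now read
$$|\nabla u_t(x)|\le C(R^{-1}+e^{-ct}),\qquad|\nabla u_t(x)|\le CR^Ne^{-ct}.$$
Use the first when $R\ge e^{ct/(N+1)}$, and the second otherwise. This gives $|\nabla u_t|\le Ce^{-ct/(N+1)}$.

Kantorovich–Rubinstein duality, with a smaller $c$, completes the proof. ∎

## Appendix E. Proofs of Lemma 6 and Theorem 7

**Proof of Lemma 6.** Restrict $u$ to a compact convex neighborhood of the segment, and extend it to a bounded 1-Lipschitz function on $\mathbb R^d$. Then
$$P_tu(x)-P_tu(y)\le e^{-kt}|x-y|,$$
with equality at $t=0$. The coefficients are locally bounded, so the probability of leaving a fixed ball around the starting point by time $t$ is $o(t)$. Dynkin's formula therefore lets us differentiate at $t=0$. ∎

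**Proof of Theorem 7.** Let $(\rho,\vartheta)$ be polar coordinates in the first two variables. A bar denotes conditional expectation under $P$ given $\rho$. Put
$$\alpha=\overline{\tfrac12|\sigma^\top\nabla\rho|^2},\qquad\beta=\overline{\mathcal A\rho},\qquad\kappa=m'\alpha\ge0.$$
For a function $F$ of $\rho$, we have $\overline{\mathcal AF}=\alpha F''+\beta F'$.

If $F'\in C_c^\infty(0,\infty)$, then $F$ is bounded and $\mathcal AF\in L^1(P)$. Invariance gives $\int\mathcal AF\,dP=0$. Thus $\kappa$ has a locally absolutely continuous version with $\kappa'=m'\beta$. For every $F$ that is $C^2$ on an interval of radii, it follows that almost everywhere on that interval
$$\overline{\mathcal AF}=\frac{(\kappa F')'}{m'}=\frac{d(\kappa F')}{dm}.\tag{18}$$

Fix $\rho_0\ge0$, and choose $F$ on $(\rho_0,\infty)$ with $F'=\sqrt{1-\rho_0^2/\rho^2}$. Every local branch of
$$u_\pm=F(\rho)\pm\rho_0\vartheta$$
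has a gradient of length one. It increases at unit rate along the half-line $\{(\rho_0,\pm\tau):\tau>0\}$ and along all its rotations, with the remaining coordinates held fixed.

By Lemma 6, $\mathcal Au_\pm$ is strictly decreasing along these half-lines. Average over the rotation, the remaining coordinates, and the sign. The terms $\pm\rho_0\mathcal A\vartheta$ cancel, so $\overline{\mathcal AF}$ is strictly decreasing. By (18), $\kappa F'$ is a strictly concave function of $m\in(m(\rho_0),1)$. The case $\rho_0=0$ shows that $\kappa$ is strictly concave on $(0,1)$, and hence positive.

For a positive concave function on $(m_0,1)$, the right logarithmic derivative lies between $-1/(1-m)$ and $1/(m-m_0)$. Therefore
$$\frac{d\log F'}{dm}=\frac{d\log(\kappa F')}{dm}-\frac{d\log\kappa}{dm}\le\frac1{m-m(\rho_0)}+\frac1{1-m}.$$
At $\rho=\sqrt2\rho_0$ the left side equals $1/(\rho m'(\rho))$. This proves (5).

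For the mixture, take $\rho^2=12$. Then
$$\rho m'(\rho)\le6e^{-6}+6\cdot10^{-4}<0.016,$$
$$m(\rho)-m(\rho/\sqrt2)\ge\tfrac12(e^{-3}-e^{-6})>0.023,\qquad1-m(\rho)>0.49.$$
The left side of (5) exceeds $62$, and the right side is less than $46$. ∎

## Appendix F. Proof of Proposition 8

Let $D$ be a centered regular simplex whose uniform law has identity covariance. Its edge length $L$ satisfies $L^2=2(d+1)(d+2)$. Take $p\propto\exp(-M\operatorname{dist}(x,D)^2)$, with $M$ so large that $P(D)\ge1/2$ and the covariance is at most $2I$. By symmetry $P$ is centered. On $D$ we have $b=\nabla a$.

Fix an interior point $x$ and a direction $\theta$, oriented so that $a'\ge0$ at $x$. Apply Lemma 6 to $u(y)=|y-x+\ell\theta|$, where $\ell>0$. Since $\mathcal Au(x+\tau\theta)=a'+(d-1)a/(\ell+\tau)$, we get
$$a''+(d-1)(a'/\ell-a/\ell^2)\le-k.$$
Optimizing over $\ell$ gives $a''+(d-1)a'^2/(4a)\le-k$.

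Let $n=(d+3)/4$, $f=a^n$, and $A=\max_Da$. Then $f''\le-(kn/A)f$ along every segment in $D$. Integrating against $\sin(\pi\tau/L)$ along an edge yields $kn/A\le\pi^2/L^2$. Hence $A\ge kd^3/(2\pi^2)$.

Shrink $D$ toward a maximizer of $a$ by the factor $1-1/(2d)$. The resulting set has at least half the volume of $D$, so its probability is at least $1/4$. On that set, concavity of $f$ gives $a\ge(2d)^{-1/n}A\ge A/4$. Thus $\mathbb Ea(Z)\ge A/16$. ∎

## Appendix G. Proof of Proposition 9

Let $x_j=3je_1$ and $P\propto\sum_{j\ge1}e^{-j}\mathcal N(x_j,j^{-6}I)$. Its density is a positive Schwartz function. Suppose that a diffusion with Lipschitz coefficients preserves $P$.

Fix a smooth $f$ supported in the unit ball, and put $f_j=f(\cdot-x_j)$. The supremum norm and the Lipschitz constant of $\mathcal Af_j$ are $O(j^2)$. For $i\ne j$ we have $2i^3|i-j|\ge j$. So component $i$ gives the support of $f_j$ probability at most $\mathbb P(|G|\ge j)$. From $\int\mathcal Af_j\,dP=0$ we obtain
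$$|\mathcal Af_j(x_j)|\le Cj^2\big(j^{-3}+e^j\,\mathbb P(|G|\ge j)\big)\to0.$$

Choose $f$ to agree near the origin with a monomial of degree one or two. This shows that $b(x_j)\to0$ and $\sigma(x_j)\to0$. By Grönwall's inequality, $\mathbb E|Z_{t,x_j}-x_j|^2\to0$ for each $t$. Hence $W_1(\delta_{x_j}P_t,\delta_{x_{j+1}}P_t)\to3=|x_j-x_{j+1}|$. ∎

## Appendix H. Proofs of the results in Section 4

**Proof of Theorem 10.** By (1) and invariance, $|P_th(x)-\mathbb Eh(Z)|\le r(t)\,\mathbb E|x-Z|$. So $u_h$ is well defined, and (1) makes it $s_r$-Lipschitz.

Let $\bar h=h-\mathbb Eh(Z)$ and $\phi\in C_c^\infty$. By symmetry,
$$\int u_h\,\mathcal A\phi\,dP=\lim_{T\to\infty}\int(\bar h-P_T\bar h)\,\phi\,dP=\int\bar h\phi\,dP.$$
Equivalently, $\int\bar h\phi\,dP=-\int a\langle\nabla u_h,\nabla\phi\rangle\,dP$. This identity extends to $\phi\in C_c^1$.

Take $\phi=\chi(\cdot/R)\,q/p$, where $0\le\chi\le1$ is a smooth cutoff equal to one near the origin. The term containing $\nabla\chi$ is $O(\mathbb E_Qa/R)$. Let $R\to\infty$ and take the supremum over $h$. ∎

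**Proof of Theorem 11(i).** Let $g_0$ be a smooth field equal to $-x/|x|$ for $|x|\ge1$. A positive multiple of it lies in $\mathcal G$. By (9), $\mathcal Tg_0\ge c|x|-C$ for some $c,C>0$. Since $pa=O(|x|^{2-N})$, the divergence theorem gives $\mathbb E_P\mathcal Tg_0=0$.

If $\mathcal S(Q_n)\to0$, then $\mathbb E_{Q_n}\mathcal Tg_0\to0$, so $(Q_n)$ is tight. Any weak limit $Q$ satisfies $\mathbb E_Q\mathcal Tg=0$ for $g\in C_c^\infty$, and hence for $g\in C_c^1$. Substituting $g=f/(pa)$ gives $\int(\operatorname{div}f)\,p^{-1}dQ=0$ for all $f\in C_c^\infty$. Thus $p^{-1}Q$ is a multiple of Lebesgue measure, and $Q=P$.

The integrals of the nonnegative continuous function $\mathcal Tg_0+C$ under $Q_n$ converge to its integral under $P$. It is therefore uniformly integrable, and so is $|x|$. This gives convergence in $W_1$. ∎

**Proof of Theorem 11(ii).** Let $h$ be 1-Lipschitz, and let $h_\varepsilon(x)=\mathbb Eh(x+\varepsilon G)$ for $0<\varepsilon\le1$. Then $|h_\varepsilon-h|\le\sqrt d\,\varepsilon$ and $\|\nabla^2h_\varepsilon\|\le1/\varepsilon$. By Theorem 10, $u=u_{h_\varepsilon}$ is $s_r$-Lipschitz and solves
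$$\mathcal Lu=\zeta\,(h_\varepsilon-\mathbb Eh_\varepsilon(Z)).$$
By elliptic regularity, $u\in C^3$.

Fix $x$, subtract $u(x)$, and rescale as in (15). Then $|U|\le s_r$. The last term of (15) is the product of $R^2\zeta/\omega^2$, which is bounded in $C^2$ as a function of $z$, and
$$H(z)=\big(h_\varepsilon(x+Rz)-\mathbb Eh_\varepsilon(Z)\big)/R.$$
The function $H$ is bounded by $C$ and 1-Lipschitz. Its gradient has modulus of continuity at most $\min(2,R\tau/\varepsilon)$.

Schauder's estimate [13, Ch. 6] bounds $U$ in $C^{2,1/2}$ on $\{|z|\le1/4\}$. By (15), $\Delta\nabla U$ is then bounded there, with modulus of continuity
$$\mu(\tau)\le C\big(\sqrt\tau+\min(1,R\tau/\varepsilon)\big).$$
Apply the formula for second derivatives of the Newtonian potential [13, Lemma 4.2] to $\nabla U$, with interior estimates for the harmonic remainder. This gives
$$\|\nabla^3U(0)\|\le C\Big(1+\int_0^1\mu(\tau)\frac{d\tau}\tau\Big)\le C\log(eR/\varepsilon).$$

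Undo the scaling and use $R\ge1$. The field $g=\nabla u$ satisfies $|g|+\|\nabla g\|\le C$ and $\|\nabla^2g\|\le C\log(e/\varepsilon)$. Since $\mathcal Tg=h_\varepsilon-\mathbb Eh_\varepsilon(Z)$, taking the supremum over $h$ gives
$$W_1(Q_n,P)\le2\sqrt d\,\varepsilon+C\log(e/\varepsilon)\,\mathcal S(Q_n).$$
Choose $\varepsilon=\min(1,\mathcal S(Q_n))$. ∎

**Proof of Proposition 12.** In both cases $pa=O(\omega^{2-N})$ is integrable. For Theorem 5, $p|b|=|\nabla\omega^{2-N}|$ is integrable. For Theorem 3,
$$p|b|\le C\big(|x|\varphi^{-N}+|\nabla\varphi^{2-N}|\big).$$
The function $\varphi^{2-N}$ is unimodal on lines, so $\int|\partial_i\varphi^{2-N}|\le2\int_{\mathbb R^{d-1}}\sup_{x_i}\varphi^{2-N}<\infty$.

When $a$ and $b$ are integrable, $\mathbb E_P\mathcal Tg=0$ for all $g\in\mathcal G$ [14, Prop. 3]. The functions $\mathcal Tg$ are equicontinuous on compact sets. They are dominated by $d(a+|b|)$, which is uniformly integrable under $(Q_n)$ by hypothesis. Truncation and the Arzelà–Ascoli theorem make the convergence $\mathbb E_{Q_n}\mathcal Tg\to0$ uniform in $g$. ∎
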